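# How far can non-parametric Regional Frequency Analysis extrapolate? Optimal rates under spatial dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in the study of heavy precipitation is how rare an event can be assessed by pooling short records. Regional frequency analysis (RFA) pools sites whose distributions agree up to unknown scale factors. The station-year rule values $n$ years at $q$ effectively independent sites as one record of $nq$ years. We determine what these data are worth when the common distribution is only assumed to be continuous.

We obtain the minimax relative error for exceedance probabilities up to return period $T\ge n$, within universal constants, for all $n$, $q$ and $T$. It tends to zero if and only if $\log(eT/n)=o\{\min(n,\sqrt{\log eq})\}$. For absolute errors, the equivalent record length is $n\min(n,\log eq)$, even when the sites belong to several unidentified regions. The spatial dependence can be any max-stable copula, and $q$ is determined by the mean madogram. The same rates govern the detection of changes that are not a simple rescaling.

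## 1. Introduction

Flood design and climate attribution both deal with events whose return periods exceed the length of the available records. Regional frequency analysis (RFA) compensates by trading space for time (Dalrymple, 1960; Hosking and Wallis, 1997). Let $Y_{ij}>0$ be the maximum of year $i\le n$ at site $j\le p$. The sites form a homogeneous region if the variables $Y_{ij}/\lambda_j$ share one distribution, for some unknown scale factors $\lambda_j$. With $X_{ij}=\log Y_{ij}$ and $\mu_j=\log\lambda_j$, this reads

$$
\mathbb P(X_{ij}\le x)=F(x-\mu_j). \tag{1}
$$

We call the cumulative distribution function (cdf) $F$ the growth curve. It is defined up to translation.

Le Gall et al. (2021) introduced the RFA-madogram to find such regions in climate model output. Their method accounts for spatial dependence and needs no parametric model. Its motivation is that homogeneous regions should improve inference on heavy rainfall, and they left the inference within each cluster to future work. We ask how large this improvement can be if the analysis remains non-parametric.

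The traditional benchmark is the station-year rule, which treats rescaled independent records as a single long one (see, e.g., Buishand, 1991). Hydrologists have long known that estimated scales and intersite dependence reduce the gain (Stedinger, 1983; Hosking and Wallis, 1988). Those studies concern moments or parametric families.

In statistics, (1) is a non-parametric version of the problem of Neyman and Scott (1948). Kotlarski (1967) proved identifiability when the characteristic function has no zeros. Rates are known for independent groups of fixed size, under lower bounds on that function (Li and Vuong, 1998; Comte and Kappus, 2015; Kurisu and Otsu, 2022). Some zeros can be allowed (Evdokimov and White, 2012; Al-Ghattas et al., 2025). Without restrictions, no fixed $n$ identifies $F$, because of band-limited counterexamples (Yellott and Iverson, 1992; see also Jaming and Kolountzakis, 2003). To our knowledge, the attainable accuracy over all continuous $F$ was not known, even for independent sites.

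We find this accuracy. For independent sites, the results are as follows.

| | Known scales | Unknown scales |
|---|---|---|
| Return periods within reach | $T=o(np)$ | $\log(eT/n)=o\{\min(n,\sqrt{\log ep})\}$ |
| Absolute error on $F$ | $(np)^{-1/2}$ | $\{n\min(n,\log ep)\}^{-1/2}$ |

Pooling therefore reaches beyond the record length without any tail model, but its reach grows more slowly than every power of $p$.

The paper is organised as follows. Section 2 links the madogram to an effective number of sites and defines the errors. Section 3 gives the optimal rates and the estimators. Section 4 treats the comparison of factual and counterfactual runs, and Section 5 concludes. The proofs are in the appendices.

## 2. Dependence and accuracy within a region

### 2.1. Effective number of sites

We work under the following assumption.

**Condition (M).** The $n$ vectors $(X_{i1},\dots,X_{ip})$ are independent and identically distributed (i.i.d.), with continuous margins and a max-stable copula.

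Let $U_{ij}$ be the probability integral transform of $X_{ij}$, and write $\mathbf U_j=(U_{1j},\dots,U_{nj})$. The F-madogram is related to the extremal coefficient $\theta_{jj'}\in[1,2]$ by

$$
d_{jj'}=\tfrac12\,\mathbb E|U_{1j}-U_{1j'}|=\frac{\theta_{jj'}-1}{2(\theta_{jj'}+1)}
$$

(Cooley et al., 2006). Under (1), it equals the RFA-madogram at the true scale ratio. Define the effective number of sites by

$$
p_e=\frac1{1-6\bar d},\qquad \bar d=\frac1{p^2}\sum_{j,j'}d_{jj'}.
$$

It equals $p$ under independence and $1$ under complete dependence.

This is the number that the station-year rule should use. Write $\bar F=1-F$, and suppose that the $\mu_j$ are known. Since $u^\theta-u^2\le(2-\theta)(1-u)$, the pooled empirical cdf at $x$ has variance

$$
\frac1{np^2}\sum_{j,j'}\{F(x)^{\theta_{jj'}}-F(x)^2\}\le\frac{3\bar F(x)}{2np_e}.
$$

The same number controls every statistic of a site's record. Let $\rho_{jj'}$ be the maximal correlation between square-integrable functions of $\mathbf U_j$ and of $\mathbf U_{j'}$, and let $\bar\rho=p^{-2}\sum_{j,j'}\rho_{jj'}$. Appendix A shows that

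$$
\operatorname{Var}\Big\{\frac1p\sum_j f(\mathbf U_j)\Big\}\le\bar\rho\operatorname{Var}f(\mathbf U_1),\qquad \bar\rho\le\sqrt{3/p_e}. \tag{2}
$$

### 2.2. Distances between growth curves

For two cdfs and a return period $T$, define

$$
\delta(F,G)=\inf_\mu\sup_x|G(x+\mu)-F(x)|,
$$

$$
\delta_T(F,G)=\min\left\{1,\ \inf_\mu\sup_x\left|\log\frac{\bar G(x+\mu)+1/T}{\bar F(x)+1/T}\right|\right\}.
$$

Both are pseudo-metrics, and neither penalises an error in the scale factor. A small $\delta_T$ means that, after one rescaling, $G$ gives all return periods up to $T$ years with relative error $O(\delta_T)$.

The *minimax error* over a class of models is the infimum of those $\varepsilon$ for which some estimator has error at most $\varepsilon$, with probability at least $0.9$, under every model of the class.

## 3. Growth curve inference

Throughout, $n\ge2$, $1\le q\le p$, and

$$
\ell=\log(eq),\qquad m=\min(n,\ell).
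$$

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The constants are universal, except that they may depend on $K$ in Theorem 3.3 and Appendix D.

### 3.1. Return periods beyond the record length

**Theorem 3.1.** *Let $T\ge n$ and $\Lambda=\log(emT/n)$. Let $R_T$ be the minimax error in $\delta_T$ over all models that satisfy (1), Condition (M) and $p_e\ge q$. Then*

$$
R_T\asymp\min\left\{1,\ \frac{\Lambda}{n}+\frac{\Lambda^2}{\ell}\right\}.
$$

*In particular, $R_T\to0$ if and only if $\log(eT/n)=o\{\min(n,\sqrt\ell)\}$.*

The last assertion follows from the rate because $\log m=o\{\min(n,\sqrt\ell)\}$ when $n,\ell\to\infty$. The case $q=p$ is that of independent sites.

The estimator matches the joint law of ratios of block maxima, so it never estimates the scales. Fix an integer $k\ge2$, and put $J=66k$ and $D=2J+2$. For cdfs $H,H'$, take independent variables $V_0,\dots,V_{2J}\sim H$ and $V_{2J+1},V_{2J+2}\sim H'$. Let $\Pi(H,H')$ be the law of

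$$
(V_1-V_0,\dots,V_D-V_0). \tag{3}
$$

For a signed measure $\Delta$, let $\|\Delta\|_\square$ be the supremum of $|\Delta(B)|$ over boxes $B$, that is, products of intervals.

Let $r$ be the largest power of two with $(D+1)r\le n$, and let $\mathcal B=\{1,2,4,\dots,r\}$. Select $D+1$ disjoint periods of $r$ years. For each $b\in\mathcal B$, cut every period into blocks of $b$ years.

Given a site $j$ and indices $l\le r/b$ and $l'\le r/b'$, form the vector (3) as follows. The variables $V_0,\dots,V_{2J}$ are the maxima over the $l$th block of length $b$ in the first $2J+1$ periods. The other two are the maxima over the $l'$th block of length $b'$ in the last two periods. Let $\widehat\Pi_{bb'}$ be the empirical law of these vectors over all $(j,l,l')$. Its mean is $\Pi(F^b,F^{b'})$, where $F^b$ is the $b$th power of $F$. The estimator minimises

$$
G\longmapsto\max_{b,b'\in\mathcal B}\|\widehat\Pi_{bb'}-\Pi(G^b,G^{b'})\|_\square \tag{4}
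$$

over continuous cdfs, with $k\asymp\min(n,\ell/\Lambda)$.

Here and below, minimisation is up to a tolerance $1/p\le\bar\rho$. Our criteria are continuous in the supremum norm, so a measurable choice can be made within a countable dense family.

The main step is the following deterministic result.

**Proposition 3.2.** *There is a universal $C_0$ with the following property. Let $\tau\in(0,1)$ and $L=\log(1/\tau)$ satisfy $1\le L\le k\le1/\tau$. Let $(F_b)$ and $(G_b)$ be finite families of continuous cdfs such that*

$$
\max_{b,b'}\|\Pi(F_b,F_{b'})-\Pi(G_b,G_{b'})\|_\square\le\tau^{C_0k}.
$$

*Then there is a single $\mu$ such that, for all $b$ and $x$,*

$$
|G_b(x+\mu)-F_b(x)|\le C\,\frac Lk\,\{\bar F_b(x)+\tau\}.
$$

The proof, in Appendix B, considers the frequencies at which a characteristic function exceeds $\tau^2$ in modulus. It selects the largest range in which they have density $1/k$. Sums of $O(k)$ such frequencies fill that range, which permits alignment at the corresponding resolution. Their sparsity beyond that range forces the tail to be nearly constant, in relative terms, at the same resolution. Recovering phases from sums of frequencies is a classical idea (Adler and Konheim, 1962). Here it is made quantitative for every continuous distribution.

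### 3.2. Absolute error and unknown regions

Now suppose that the sites are partitioned into unknown homogeneous regions, each containing at least $p/K$ sites. The target is the set of their growth curves. An estimator is a finite set of cdfs, and its error is the Hausdorff distance induced by $\delta$.

**Theorem 3.3.** *Fix an integer $K\ge1$. Let $R^{(K)}$ be the minimax error over all such models that satisfy Condition (M) and $p_e\ge q$. Then*

$$
R^{(K)}\asymp\frac1{\sqrt{n\min(n,\ell)}}.
$$

To define the estimator, select $2K$ disjoint periods of $r=\lfloor n/(2K)\rfloor$ years. Let $X^a_{j,(k)}$ be the $k$th smallest value at site $j$ in period $a$. Put

$$
\widehat H(\mathbf k,\mathbf t)=\frac1p\sum_{j=1}^p\prod_{b=1}^K\mathbf 1\big\{X^{2b-1}_{j,(k_{2b-1})}-X^{2b}_{j,(k_{2b})}\le t_b\big\}.
$$

Its mean $H_{\mathcal F}$ depends only on the collection $\mathcal F$ of growth curves and region proportions. For $w\in\mathbb R^r$, with $w_0=w_{r+1}=0$, define

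$$
\|w\|=\sum_{k=1}^r|w_k|+\sqrt r\sum_{k=0}^r|w_{k+1}-w_k|,
$$

$$
\|H\|_*=\sup_{\mathbf t}\ \sup_{\|w^1\|,\dots,\|w^{2K}\|\le1}\Big|\sum_{\mathbf k}w^1_{k_1}\cdots w^{2K}_{k_{2K}}H(\mathbf k,\mathbf t)\Big|.
$$

The estimator minimises $\|\widehat H-H_{\mathcal G}\|_*$ over admissible collections $\mathcal G$. It does not use $q$, and it attains the rate once $q$ exceeds a constant. For bounded $q$, the at-site empirical cdfs suffice.

A rate of the same form arises in Wasserstein estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; see Lee and Kennedy, 2026, for smooth mixtures). We borrow from that work the idea of bounding Bernstein coefficients. It applies here because closeness up to translation can be checked on pairs of quantiles.

## 4. Consequences for detection and attribution

Attribution studies often assume that anthropogenic forcing only rescales precipitation maxima. Consider independent factual and counterfactual runs over a homogeneous region, each with $n$ years and $p_e\ge q$. We wish to test whether their growth curves agree, against the alternative that their distance is at least $\varepsilon$. Let $R=R_T$ for the distance $\delta_T$, and $R=R^{(1)}$ for $\delta$.

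**Corollary 4.1.** *A test with both error probabilities at most $0.2$ exists if $\varepsilon>4R$. No such test exists if $\varepsilon\le cR$.*

For the first claim, reject when the two estimates are more than $\varepsilon/2$ apart. For the second, use the curves $F_0,F_1$ of Appendix E. Give $F_0$ to one run and either $F_0$ or $F_1$ to the other. The two error probabilities then sum to at least $3/4$.

The results also bear on clustering. Grouping sites with small madograms yields spatially coherent clusters, but it also makes $p_e$ small. Reporting $\bar d$ for each cluster indicates how much pooling is guaranteed to achieve. Moreover, Theorem 3.3 shows that a bounded number of regional curves can be estimated at the optimal rate without first assigning sites to regions.

## 5. Conclusion

Unknown scale factors change the order of the gain from non-parametric pooling. For sufficiently long records, the reachable return period is $n\exp\{o(\sqrt{\log q})\}$ and the equivalent record length is $n\log q$. Any uniform guarantee of station-year accuracy for the growth curve must therefore rest on further assumptions, such as a generalised extreme value model.

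The upper bounds use max-stability only through (2), so they hold for any copula with $q=1/\bar\rho$. The lower bounds are worst-case statements. They cover independent sites, but a particular copula, a smooth class of curves or a single functional of $F$ may allow better rates. Our constants are large, and we have not addressed the efficient computation of the estimators.

## Appendix A. Proof of Eq. (2)

The first inequality follows by expanding the variance. For the second, fix two sites and label them 1 and 2. By the spectral representation of max-stable laws, there is a non-negative vector $(W_1,W_2)$, with unit means and $\theta=\mathbb E\max(W_1,W_2)$, such that

$$
-\log U_{ia}=\min\{\gamma/w_a:(\gamma,\mathbf w,i)\in\eta\},\qquad a=1,2.
$$

Here $\eta$ is a Poisson process. Its intensity is the product of Lebesgue measure on $(0,\infty)$, the law of $(W_1,W_2)$, and counting measure on the years.

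For square-integrable functions of $\eta$, Last and Penrose (2011, Theorem 1.1) give

$$
\operatorname{Cov}(f,g)=\sum_{s\ge1}\frac{\langle T_sf,T_sg\rangle}{s!}.
$$

Here $T_sf$ is the expected $s$th difference of $f$ under the addition of $s$ points, and the inner product is taken with respect to the $s$th power of the intensity.

If $f$ depends only on $\mathbf U_1$, then $T_sf$ is a function $f_s$ of the pairs $(\gamma_l/w_{l1},i_l)$, and it vanishes if some $w_{l1}=0$. A change of variables and $\mathbb EW_1=1$ give $\|T_sf\|=\|f_s\|_2$. The same holds for a function $g$ of $\mathbf U_2$. Applying Cauchy–Schwarz with the $\mathbf w_l$ fixed gives

$$
|\langle T_sf,T_sg\rangle|\le\big(\mathbb E\sqrt{W_1W_2}\big)^s\,\|T_sf\|\,\|T_sg\|.
$$

Summing over $s$ and applying Cauchy–Schwarz again, we obtain

$$
\rho_{12}^2\le\big(\mathbb E\sqrt{W_1W_2}\big)^2\le\mathbb E\max(W_1,W_2)\,\mathbb E\min(W_1,W_2)=\theta(2-\theta)\le3(1-6d_{12}).
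$$

Averaging over pairs and using Jensen's inequality proves (2). $\square$

For Marshall–Olkin copulas, the maximal correlation was computed by Bücher and Staud (2024).

## Appendix B. Proof of Proposition 3.2

Write $\varepsilon=L/k$, so that $\tau\le\varepsilon\le1$. Lebesgue measure is denoted by $|\cdot|$. We need two lemmas.

**Lemma B.1.** *If $S\subset[-1,1]$ is symmetric and $|S|=2/k$, then the convolution power $\mathbf 1_S^{*J}$ is at least $(12k)^{-132k}$ on $[0,1]$.*

*Proof.* We use the following inequality of Pollard and Ruzsa type (Tao, 2018, Theorem 1.1). For measurable subsets $A,B$ of a circle of length $\lambda$, and $0\le t\le\min(|A|,|B|)$,

$$
\int\min(\mathbf 1_A*\mathbf 1_B,t)\ge t\min(|A|+|B|-t,\lambda). \tag{5}
$$

Split $S\cap[0,1]$ into a lower part $S_-$ and an upper part $S_+$, each of measure $1/(2k)$. Let $t_0=1/(64k^2)$ and $S_2=\{\mathbf 1_S*\mathbf 1_S\ge t_0\}$. The pairs $(x,s)\in S^2$ with $x+s\notin S_2$ have measure at most $4t_0$. By symmetry, so do those with $x-s\notin S_2$.

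Since $8t_0=|S_-||S_+|/2$, Fubini's theorem gives $s\in S_+$ and $A\subset S_-$ with

$$
|A|=a:=1/(4k),\qquad A\pm s\subset S_2.
$$

Note that $A\subset[0,s]$ and $1/(2k)\le s\le1$.

On the circle $\mathbb R/2s\mathbb Z$, put $B_1=A$ and $B_{i+1}=\{\mathbf 1_A*\mathbf 1_{B_i}\ge a^2/16\}$. Inequality (5) with $t=a/2$ gives

$$
|B_{i+1}|\ge\min(|B_i|+a/2,\,2s)-a/4.
$$

Thus $|B_{32k}|\ge2s-a/4$, and every later $B_i$ is the whole circle. With $I=33k$, the $I$th circular convolution power of $\mathbf 1_A$ is therefore at least $(a^2/16)^I$ everywhere.

On the line, $\mathbf 1_S*\mathbf 1_S\ge t_0(\mathbf 1_{A+s}+\mathbf 1_{A-s})$. Hence

$$
\mathbf 1_S^{*2I}(w)\ge t_0^I\sum_{z=0}^I\mathbf 1_A^{*I}(w+Is-2zs).
$$

For $w\in[0,1]\subset[0,Is]$, these arguments include every point of their residue class modulo $2s$ that lies in $[0,Is]$. This interval contains the support of $\mathbf 1_A^{*I}$, so the sum is the circular convolution power. Finally, $(t_0a^2/16)^I\ge(12k)^{-132k}$. $\square$

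**Lemma B.2.** *Let $H$ be a cdf with characteristic function $\varphi$, and let $S=\{|\varphi|\ge\tau^2\}$. If $|S\cap[0,w]|\le\max(1,w)/k$ for all $w>0$, then, for all $x,x'$,*

$$
|H(x')-H(x)|\le C\varepsilon\,e^{4\sqrt{|x'-x|}}\{\bar H(x)+\tau\}.
$$

*Proof.* For $y>0$, let $\pi_y$ be the Cauchy law with density $y/\{\pi(y^2+w^2)\}$. Integration by parts gives $\pi_y(S)\le(1+1/y)/k$.

Fix $x$, let $V\sim H$, and put $a=2\{\bar H(x)+\tau\}$. Define

$$
f_-(w)=\mathbb E[e^{\mathrm iw(V-x)};V\le x],\qquad f_+(w)=\mathbb E[e^{\mathrm iw(V-x)};V>x].
$$

The function $f_-$ is bounded and analytic in the lower half-plane. The function $f_+$ is analytic in the upper half-plane, where $|f_+|\le a/2$. Both are continuous up to the real axis. Subharmonicity in the first case and harmonicity in the second give

$$
\int\log|1+f_-/a|\,d\pi_y\ge\log\{1+f_-(-\mathrm iy)/a\},
$$

$$
\int\log|1-f_+/a|\,d\pi_y=\log\{1-f_+(\mathrm iy)/a\}\le0.
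$$

On the real axis, $|f_-+f_+|=|\varphi|$ and $|a-f_+|\ge\tau$. The first integrand therefore exceeds the second by at most $\log(1+|\varphi|/\tau)$. This is at most $2L$ on $S$ and at most $\tau$ elsewhere.

For $h\ge0$, we also have $f_-(-\mathrm iy)\ge e^{-yh}\{H(x)-H(x-h)\}$. Consequently,

$$
\log\Big[1+\frac{e^{-yh}\{H(x)-H(x-h)\}}a\Big]\le\tau+2L\pi_y(S)\le3\varepsilon(1+1/y).
$$

Take $y=1/(1+\sqrt h)$ and use $e^{\varepsilon z}-1\le\varepsilon e^z$. This gives $H(x)-H(x-h)\le e^6\varepsilon a\,e^{4\sqrt h}$, which is the claim for $x'\le x$. For $x'>x$, exchange the two points and use $\bar H(x')\le\bar H(x)$. $\square$

We now prove the proposition.

*Step 1: choice of resolution.* Let $\varphi_b$ be the characteristic function of $F_b$, and let $S_b=\{|\varphi_b|\ge\tau^2\}$. The ratio $|S_b\cap[0,w]|/w$ is continuous and equals 1 for small $w$. It tends to zero at infinity by Wiener's lemma, since $F_b$ has no atoms. Let $\Omega_b$ be the largest $w$ at which it equals $1/k$.

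Choose an index $*$ that maximises $\Omega_b$. The proposition is invariant under a common change of unit on the $x$-axis, so assume $\Omega_*=1$. Then Lemma B.2 applies to every $F_b$, and Lemma B.1 applies to $S=S_*\cap[-1,1]$.

Let $x_0$ maximise $F_*(x+1)-F_*(x-1)$, and call the maximum $\beta$. For independent $V,V'\sim F_*$,

$$
\frac{\tau^5}\pi\le\int|\varphi_*|^2\,d\pi_1=\mathbb Ee^{-|V-V'|}\le C\beta. \tag{6}
$$

*Step 2: a statistic that locates $x_0$.* Following the classical construction of Ingham (1934), let $\chi$ be the density of $\sum_{l\ge1}a_l\xi_l$. Here the $\xi_l$ are independent and uniform on $[0,1]$, and the weights $a_l\propto l^{-3/2}$ sum to one. Then $\chi\le3$, and $\chi$ is supported on $[0,1]$.

Its transform $\phi(x)=\int\chi(w)e^{-\mathrm iwx}dw$ satisfies $|\phi|\ge\cos1>1/2$ on $[-1,1]$. Moreover,

$$
|\phi(x)|\le\prod_l\min\{1,2/(a_l|x|)\}\le Ce^{-c|x|^{2/3}}\le Ce^{-5\sqrt{|x|}}.
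$$

For $\mathbf w\in S^J$ with $\sigma=\sum_lw_l\in[0,1]$, put

$$
W(\mathbf w)=\frac{\chi(\sigma)e^{\mathrm ix_0\sigma}}{\mathbf 1_S^{*J}(\sigma)\prod_l\varphi_*(w_l)},
$$

and put $W=0$ elsewhere. Lemma B.1 and $k\le1/\tau$ give $|W|\le\tau^{-Ck}$. Define

$$
g(\mathbf z)=\int W(\mathbf w)e^{\mathrm i\mathbf w\cdot\mathbf z}d\mathbf w,\qquad a_F(x)=\mathbb E\,g(V_1-x,\dots,V_J-x),
$$

where the $V_l$ are i.i.d. with cdf $F_*$. The factors $\varphi_*(w_l)$ cancel, and integrating first along the level sets of $\sigma$ gives

$$
a_F(x)=\phi(x-x_0).
$$

Define $a_G$ with the same function $g$, but with $V_l\sim G_*$.

*Step 3: comparison of two integrals.* For $t\in\mathbb R$ and $z\in[0,1]$, let

$$
A_F=\int|a_F|^2dF_*,\qquad B_F(b,t,z)=\int|a_F(x)|^2\{\bar F_b(x+t)-z\}^2dF_*(x).
$$

Define $A_G$ and $B_G$ likewise. Conditioning on $V_0$ shows that $B_F$ is the integral, against $\Pi(F_*,F_b)$, of

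$$
g(y_1,\dots,y_J)\,\overline{g(y_{J+1},\dots,y_{2J})}\,\prod_{l=2J+1}^{2J+2}(\mathbf 1\{y_l>t\}-z).
$$

Multiply $\Pi(F_*,F_b)-\Pi(G_*,G_b)$ by the last product and integrate out the last two coordinates. Call the resulting signed measure $\Delta$. Each factor of the product equals $(1-z)\mathbf 1\{y_l>t\}-z\mathbf 1\{y_l\le t\}$. Hence $\|\Delta\|_\square\le\tau^{C_0k}$, and $\Delta$ has total variation norm at most 2.

For fixed $\mathbf y'$, the function $e^{-\|\mathbf y-\mathbf y'\|_1}$ is an average of indicators of boxes. The Fourier transform of $\Delta$ therefore satisfies

$$
\int|\widehat\Delta|^2\,d\pi_1^{\otimes2J}=\iint e^{-\|\mathbf y-\mathbf y'\|_1}\,d\Delta(\mathbf y)\,d\Delta(\mathbf y')\le2\tau^{C_0k}.
$$

Since $W$ is supported on $[-1,1]^J$, Cauchy–Schwarz gives

$$
|B_F-B_G|=\Big|\iint W(\mathbf w)\overline{W(\mathbf w')}\,\widehat\Delta(\mathbf w,-\mathbf w')\,d\mathbf w\,d\mathbf w'\Big|\le\tau^{-Ck+C_0k/2}.
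$$

The same bound holds for $|A_F-A_G|$. By (6) and $\varepsilon\ge\tau$, a large universal $C_0$ makes both differences at most $\beta\varepsilon^2\tau^2/8$.

*Step 4: alignment.* We have $A_F\ge\beta/4$, and so $A_G\ge\beta/8$. Take $z=\bar F_b(x_0+t)$. Lemma B.2 and the decay of $\phi$ give

$$
B_F\le C\varepsilon^2(z+\tau)^2\int e^{-2\sqrt{|x-x_0|}}dF_*(x)\le C\beta\varepsilon^2(z+\tau)^2,
$$

because every interval of length 2 has $F_*$-mass at most $\beta$. The probability measure $\nu=|a_G|^2dG_*/A_G$ thus satisfies

$$
\int\{\bar G_b(x+t)-z\}^2\,d\nu(x)\le C\varepsilon^2(z+\tau)^2.
$$

Let $y_0$ be a median of $\nu$. It depends on neither $b$ nor $t$. By monotonicity of $\bar G_b$, the integrand is at least its value at $y_0$ on one of the two half-lines ending at $y_0$. Therefore

$$
|\bar G_b(y_0+t)-\bar F_b(x_0+t)|\le C\varepsilon\{\bar F_b(x_0+t)+\tau\}
$$

for all $b$ and $t$. Take $\mu=y_0-x_0$. $\square$

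## Appendix C. Proof of the upper bound in Theorem 3.1

**Lemma C.1.** *For every integer $s\ge1$,*

$$
\mathbb E\max_{b,b'}\|\widehat\Pi_{bb'}-\Pi(F^b,F^{b'})\|_\square\le6D2^{-s}+5(2s+2)^D\sqrt{\bar\rho}.
$$

*Proof.* We use the dyadic argument of Rademacher and Menshov. Let $P$ be a law with continuous margins, in dimension at most $D$. Cut each axis into $2^s$ intervals of equal marginal probability. Every box lies between two grid boxes whose $P$-masses differ by at most $2D2^{-s}$.

Each grid box is a disjoint union of at most $(2s)^D$ dyadic boxes, and the dyadic boxes form at most $(s+1)^D$ partitions. Suppose that a random signed measure satisfies $\mathbb E\Delta(B)^2\le vP(B)$ for all boxes. Cauchy–Schwarz then gives

$$
\mathbb E\max_{B\text{ grid}}\Delta(B)^2\le(2s+2)^{2D}v. \tag{7}
$$

We may assume that all $\mu_j$ are zero. At site $j$, let $P_j$ be the empirical law over $l$ of $(V_0,V_1-V_0,\dots,V_{2J}-V_0)$. Let $P'_j$ be the empirical law over $l'$ of $(V_{2J+1},V_{2J+2})$. Write $P,P'$ for their means and $\widehat P,\widehat P'$ for their averages over sites. Then $\widehat\Pi_{bb'}-\Pi(F^b,F^{b'})$ is the image of

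$$
(\widehat P-P)\otimes P'+P\otimes(\widehat P'-P')+\frac1p\sum_j(P_j-P)\otimes(P'_j-P')
$$

under subtraction of $V_0$ from the last two coordinates, followed by deletion of $V_0$.

The preimage of a box has boxes as its sections in both factors. The first two terms therefore contribute at most $\|\widehat P-P\|_\square$ and $\|\widehat P'-P'\|_\square$. These depend only on $b$ and only on $b'$, respectively.

Disjoint blocks of years are independent. By (2), inequality (7) applies to $\widehat P-P$ with $v=\bar\rho b/r$, and to $\widehat P'-P'$ with $v=\bar\rho b'/r$. At each site, the third term is an average of $r^2/(bb')$ doubly centred, hence uncorrelated, summands. So (7) applies to its image with reference law $\Pi(F^b,F^{b'})$ and $v=\bar\rho bb'/r^2$.

The three values of $v$ sum, over $b$, over $b'$ and over $(b,b')$, to at most $2\bar\rho$, $2\bar\rho$ and $4\bar\rho$. Adding the three discretisation errors proves the lemma. $\square$

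Take $k=\lfloor c_1\min(n,\ell/\Lambda)\rfloor$, where $c_1\le1/135$ is small. Since $\delta_T\le1$, there is nothing to prove unless $k\ge2$ and $\Lambda/k$ is below a small constant. We assume both. Note that $D+1\le135k\le n$.

Put $\tau=r/T$. From $n/(270k)<r\le n/(D+1)$ and $T\ge n$, we get

$$
k\le1/\tau,\qquad 1\le L=\log(1/\tau)\le\Lambda\le k,\qquad kL\le c_1\ell.
$$

Apply Lemma C.1 with $s=\lceil C_1kL\rceil$. For a large universal $C_1$, its first term is at most $\tau^{C_0k}/100$. By (2), its second term is at most $\tau^{-Ck}e^{-\ell/4}$. This is also at most $\tau^{C_0k}/100$ when $c_1$ is small.

By Markov's inequality, with probability at least $0.9$ the criterion (4) at $F$ is at most $\tau^{C_0k}/5$. On this event, Proposition 3.2 applies to $F_b=F^b$ and $G_b=G^b$, where $G$ is the estimator. With $u=\bar F(x)$ and $v=\bar G(x+\mu)$, it gives

$$
|(1-v)^b-(1-u)^b|\le\varepsilon'(bu+\tau)\quad(b\in\mathcal B),\qquad\varepsilon'=CL/k\le1/24.
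$$

Choose the largest $b\in\mathcal B$ with $bu\le1/2$. Both powers are then at least $1/4$, so the mean value theorem gives $|v-u|\le4\varepsilon'(u+\tau/b)$. If there is no such $b$, the same inequality holds with $b=1$.

Either $b=r$, in which case $\tau/b=1/T$, or $bu>1/4$, in which case $\tau/b\le2u$. Hence $|v-u|\le12\varepsilon'(u+1/T)$ for every $x$. It follows that

$$
\delta_T(F,G)\le24\varepsilon'\le C(\Lambda/n+\Lambda^2/\ell).\qquad\square
$$

## Appendix D. Proof of the upper bound in Theorem 3.3

We may assume $r\ge4$. Let $\beta_k(x)=r\binom{r-1}{k-1}x^{k-1}(1-x)^{r-k}$ be the density of the $k$th uniform order statistic $U_{(k)}$.

**Lemma D.1.** $\mathbb E\|\widehat H-H_{\mathcal F}\|_*\le C\bar\rho^{\,c}$.

*Proof.* Within a region, the mean maximal correlation is at most $K^2\bar\rho$. It is therefore enough to treat one region.

Put $s=2K$ and $Z_k=\sqrt r\{U_{(k)}-k/(r+1)\}$. Let $\mathbf Z_{j,\mathbf k}$ collect these variables over the $s$ periods at site $j$. Define

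$$
B=\max_{\mathbf k}\sup_g\Big|\frac1p\sum_jg(\mathbf Z_{j,\mathbf k})-\mathbb Eg(\mathbf Z_{1,\mathbf k})\Big|,
$$

where $g:\mathbb R^s\to[0,1]$ is 1-Lipschitz for the maximum norm.

We first bound $B$. Write $U_{(k)}=\Gamma_k/\Gamma_{r+1}$, with $\Gamma_k$ the partial sums of independent standard exponentials. Given the order statistics, $Z_k$ is the conditional expectation of $\sqrt r(\Gamma_k-k)/(r+1)$.

Split the ranks into at most $M$ runs of length at most $\lceil r/M\rceil$. Let $k^-$ be the first rank in the run of $k$. The inequalities of Jensen and Doob give

$$
\mathbb E\max_kZ_k^2\le4,\qquad\mathbb E\max_k|Z_k-Z_{k^-}|^4\le M\cdot CM^{-2}.
$$

Replace $Z_k$ by the point of $M^{-1}\mathbb Z\cap[-M,M]$ nearest to $Z_{k^-}$. The expected maximal error is at most $CM^{-1/4}$. There remain at most $M^s$ vectors, each taking at most $(3M^2)^s$ values. Applying (2) to the frequency of each value gives

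$$
\mathbb EB\le CM^{-1/4}+CM^{3s}\sqrt{\bar\rho}.
$$

With $M=\lceil\bar\rho^{-1/(12s)}\rceil$, we obtain $\mathbb EB\le C\bar\rho^{1/(48s)}$.

Now fix $\mathbf t$. The event counted by $\widehat H$ says that the vector of uniform order statistics lies in a set $A$ that does not depend on $\mathbf k$. This set is decreasing in the odd coordinates and increasing in the even ones. Extend it to such a subset of $\mathbb R^s$.

Let $\mathbf e=(1,-1,\dots,1,-1)$ and $h=\zeta/\sqrt r$, with $0<\zeta\le1$. The indicator of $A$ lies between

$$
\min\{1,\operatorname{dist}(\cdot,A^c)/h\}\quad\text{and}\quad\{1-\operatorname{dist}(\cdot,A)/h\}_+.
$$

These two functions differ by at most $\mathbf 1_{A+h\mathbf e}-\mathbf 1_{A-h\mathbf e}$. If $P_{\mathbf k}$ denotes the law with density $\prod_a\beta_{k_a}$, it follows that

$$
|(\widehat H-H_{\mathcal F})(\mathbf k,\mathbf t)|\le B/\zeta+P_{\mathbf k}(A+h\mathbf e)-P_{\mathbf k}(A-h\mathbf e).
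$$

If $\|w\|\le1$, the function $\sum_k|w_k|\beta_k$ has integral at most 1. Differentiating it shows that its total variation on $\mathbb R$, including the jumps at 0 and 1, is at most $r\sum_k|w_{k+1}-w_k|\le\sqrt r$. A shift by $2h$ thus changes it by at most $2\zeta$ in $L^1$.

Summing the last display against the absolute weights gives $\|\widehat H-H_{\mathcal F}\|_*\le B/\zeta+2s\zeta$. Take $\zeta=\bar\rho^{1/(96s)}$. $\square$

**Lemma D.2.** *For $u\in[0,1]$ and odd $N\le r/4$, there is a probability density $\kappa_u=\sum_kw_k\beta_k$ on $[0,1]$ with*

$$
\int|x-u|\kappa_u(x)\,dx\le C/N,\qquad\|w\|\le Ce^{CN^2/r}.
$$

*Proof.* We use a Jackson-type kernel. Let $\mathsf T_N$ be the Chebyshev polynomial and $S(z)=\mathsf T_N(z/2)/(Nz/2)$. Put $\kappa_u(x)=c_uNS(x-u)^4$, with $c_u$ the normalising constant. Since $|S|\ge2/\pi$ on $[-1/N,1/N]$, we have $c_u\le C$.

For real $|x|\le1$ and complex $z$, the formula $\mathsf T_N=\cos(N\arccos)$ gives $|\mathsf T_N\{(x+z)/2\}|\le e^{CN|z|}$. Using the maximum principle on the disc of radius $1/N$, we deduce that

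$$
|S(x+z)|\le Ce^{CN|z|}/(1+N|x|).
$$

This proves the first assertion. By Cauchy's estimates, it also shows that both $P=\kappa_u$ and $P=\kappa_u'/N$ satisfy, for $x\in[0,1]$ and $i\ge0$,

$$
|P^{(i)}(x)|/i!\le CN(CN/i)^i(1+N|x-u|)^{-4}. \tag{8}
$$

Powers with exponent $i=0$ are read as 1.

Let $b_k$ be the coefficients of $P$ in the Bernstein basis of degree $\nu\in\{r-1,r-2\}$. Let $\boldsymbol\xi\in\{0,1\}^\nu$ have $k$ ones, and let $e_i$ be the $i$th elementary symmetric polynomial. For any $x$,

$$
b_k=\sum_i\frac{P^{(i)}(x)}{i!}\,\frac{e_i(\xi_1-x,\dots,\xi_\nu-x)}{\binom\nu i}.
$$

Indeed, if the $\xi_l$ are independent Bernoulli variables with mean $y$, the right-hand side has mean $P(y)$.

Choose $x=k/\nu$. Then $\sum_l(\xi_l-x)=0$, and so $|\prod_l\{1+z(\xi_l-x)\}|\le e^{\nu|z|^2/8}$. Cauchy's estimate on $|z|^2=4i/\nu$ gives $|e_i|/\binom\nu i\le(i/\nu)^{i/2}$. Together with (8) and $\sum_ia^i/\sqrt{i!}\le\sqrt2e^{a^2}$, this yields

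$$
|b_k|\le CNe^{CN^2/r}(1+N|k/\nu-u|)^{-4},\qquad\sum_k|b_k|\le Cre^{CN^2/r}.
$$

The coefficients of $\kappa_u$ in degree $r-1$ are the $rw_k$. Those of $\kappa_u'/N$ in degree $r-2$ are the $r(r-1)(w_{k+1}-w_k)/N$. The pointwise bound covers the boundary terms $w_1$ and $w_r$. Hence $\|w\|\le C(1+N/\sqrt r)e^{CN^2/r}$, which proves the lemma. $\square$

**Lemma D.3.** *If $\delta(F,G)>2\eta$, there are $u,v\in(\eta,1-\eta)$ and $t\in\mathbb R$ such that*

$$
F^\leftarrow(x)-F^\leftarrow(y)\le t<G^\leftarrow(x)-G^\leftarrow(y)\qquad\text{whenever }|x-u|,|y-v|\le\eta.
$$

*Proof.* Suppose that, for all $u,v\in(\eta,1-\eta)$,

$$
G^\leftarrow(u-\eta)-F^\leftarrow(u+\eta)\le G^\leftarrow(v+\eta)-F^\leftarrow(v-\eta).
$$

Some number $\mu$ then separates the two sides. For $0<w<1-2\eta$, this gives

$$
G^\leftarrow(w)\le F^\leftarrow(w+2\eta)+\mu,\qquad F^\leftarrow(w)+\mu\le G^\leftarrow(w+2\eta).
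$$

Thus $\sup_x|G(x+\mu)-F(x)|\le2\eta$, a contradiction. Take a pair $(u,v)$ that violates the supposed inequality, and set $t=F^\leftarrow(u+\eta)-F^\leftarrow(v-\eta)$. $\square$

Suppose now that two admissible collections $\mathcal F,\mathcal G$ are at Hausdorff distance greater than $2\eta$. By symmetry, we may assume that some curve $F$ of $\mathcal F$ is farther than $2\eta$ from every curve $G_1,\dots,G_K$ of $\mathcal G$. Curves are repeated in this list if necessary.

Apply Lemma D.3 to each pair $(F,G_b)$. For a cdf $H$, put

$$
\Psi_b(H)=\iint\kappa_{u_b}(x)\kappa_{v_b}(y)\mathbf 1\{H^\leftarrow(x)-H^\leftarrow(y)\le t_b\}\,dx\,dy\in[0,1].
$$

Take $\eta=C/N$ with $C$ large. Markov's inequality gives $\Psi_b(F)\ge1-1/(4K)$ and $\Psi_b(G_b)\le1/(4K)$. The average of $\prod_b\Psi_b$ over the sites is therefore at least $3/(4K)$ under $\mathcal F$ and at most $1/(4K)$ under $\mathcal G$.

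These two averages are the sums of $H_{\mathcal F}$ and $H_{\mathcal G}$ against the weights of Lemma D.2. Hence a Hausdorff distance greater than $2C/N$ implies

$$
\|H_{\mathcal F}-H_{\mathcal G}\|_*\ge ce^{-CN^2/r}. \tag{9}
$$

By Lemma D.1 and (2), the estimator $\mathcal G$ satisfies $\|H_{\mathcal F}-H_{\mathcal G}\|_*\le Cq^{-c}$ with probability at least $0.9$. Let $N$ be the largest odd integer below $c_2\sqrt{nm}$, with $c_2$ small. If there is no positive one, the bound is trivial. For $q$ above a constant, (9) then fails, so the error is at most $C/\sqrt{nm}$.

For bounded $q$, it suffices to attain $C/\sqrt n$. Each at-site empirical cdf has expected uniform error at most $C/\sqrt n$. By Markov's inequality, there is a constant $A$ such that, with probability at least $0.9$, fewer than $p/(2K)$ sites have an error above $A/\sqrt n$.

Keep each empirical cdf that lies within $\delta$-distance $2A/\sqrt n$ of at least $p/(2K)$ of them. Every region contains an accurate one that is kept. Every one that is kept lies within $3A/\sqrt n$ of a true curve. $\square$

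## Appendix E. Proof of the lower bounds

A single region is admissible in both theorems, so we assume (1).

**The copula.** Divide the sites as evenly as possible into $\min(p,\lceil2q\rceil)\le3q$ groups. Make the sites completely dependent within groups, and make the groups independent. This copula is max-stable. The number $1/p_e$ is the sum of the squared group proportions, and each proportion is at most $1/q$. Hence $p_e\ge q$.

**Two growth curves.** Let $Z$ have a density and cdf $F_Z$. For $h>0$, define the strictly increasing map

$$
\psi(x)=h\lfloor x/h\rfloor+\tfrac14\big(x-h\lfloor x/h\rfloor\big).
$$

It satisfies $\psi(x+h)=\psi(x)+h$. For $a\in\{0,1\}$, let $F_a$ be the cdf of $\psi(Z+ah/2)$. This cdf is continuous. It equals $F_Z(jh-ah/2)$ on $[jh-3h/4,jh]$, for every integer $j$.

These intervals have length $3h/4$ and are separated by gaps of length $h/4$. Under any translation, each such interval for $F_0$ therefore meets one for $F_1$. So, for every $j$,

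$$
\delta(F_0,F_1)\ge\min_\pm|F_Z(jh)-F_Z(jh\pm h/2)|. \tag{10}
$$

The same bound, truncated at 1, holds for $\delta_T$ with $\log(\bar F_Z+1/T)$ in place of $F_Z$.

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and let $\mathbf D=(Z_i-Z_1)_{i\le n}$. Let $v(h)$ be the total variation distance between the laws of $(Z_1\bmod h,\mathbf D)$ and $((Z_1+h/2)\bmod h,\mathbf D)$.

**Lemma E.1.** *If $v(h)\le1/(20q)$, the minimax error is at least half the distance between $F_0$ and $F_1$.*

*Proof.* Give each group an independent location $\mu=hM$, with $M$ uniform on $\{1,\dots,B\}$. Under $F_a$, its record is the image under $\psi$ of $(Z_i+ah/2+hM)_{i\le n}$. This vector is determined by $\mathbf D$, by $(Z_1+ah/2)\bmod h$, and by the integer $M+\lfloor Z_1/h+a/2\rfloor$.

As $B\to\infty$, replacing that integer by $M$ changes the joint law by $o(1)$ in total variation. The two laws of the whole data set are therefore within $3qv(h)+o(1)<1/4$ for large $B$. An estimator whose error is below half the distance with probability $0.9$ under both would force a total variation distance of at least $0.8$. $\square$

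We also use the following observation. Suppose that the $Z_i$ are independent, with bounded densities $f_i$ whose Fourier transforms are supported on $[-b_i,b_i]$. Given $\mathbf D$, the density of $Z_1$ is proportional to $\prod_if_i(z+D_i)$. Its transform is supported on $[-\sum b_i,\sum b_i]$. Hence

$$
2\pi/h>\textstyle\sum_ib_i\quad\Longrightarrow\quad Z_1\bmod h\text{ is uniform and independent of }\mathbf D. \tag{11}
$$

This is the mechanism behind the band-limited examples cited in Section 1.

**Lower bound in Theorem 3.3.** If $\ell>n$, let $Z$ have the Fejér density $(1-\cos x)/(\pi x^2)$, and take $h=1/n$. Then $v(h)=0$ by (11). Inequality (10) at $j=0$ gives a distance of at least $c/n$.

If $\ell\le n$, let $Z$ be standard Gumbel, so that $e^Z$ is unit Fréchet. Given $\mathbf D$, the variable $e^{-Z_1}$ has a gamma law with shape $n$. The conditional characteristic function of $Z_1$ thus has modulus

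$$
\frac{|\Gamma(n+\mathrm iw)|}{\Gamma(n)}=\prod_{l\ge n}\Big(1+\frac{w^2}{l^2}\Big)^{-1/2}\le\Big(1+\frac{w^2}{9n^2}\Big)^{-n}.
$$

Take $2\pi/h=30\sqrt{n\ell}$. Expand the conditional density of $Z_1\bmod h$ in a Fourier series and apply Bernoulli's inequality. This gives

$$
v(h)\le\sum_{j\ne0}\Big(1+\frac{100j^2\ell}n\Big)^{-n}\le\sum_{j\ne0}(100j^2)^{-\ell}\le\frac1{20q}.
$$

Inequality (10) at $j=0$ gives a distance of at least $c/\sqrt{n\ell}$. Lemma E.1 concludes both cases. $\square$

**Lower bound in Theorem 3.1.** We need a band-limited density with a steep upper tail. Put $L=\max(1,\Lambda/10)$, and consider the fourth power of the transform of the Kaiser window,

$$
g(x)=\left(\frac{\sin\sqrt{x^2-L^2}}{\sqrt{x^2-L^2}}\right)^4,\qquad I=\int g.
$$

This function is non-negative and integrable, and it is entire of exponential type 4. By the Paley–Wiener theorem, its transform is supported on $[-4,4]$.

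We have $g\le e^{4L}$ on $[-L,L]$ and $g\ge1/2$ on $E=[L,L+1/(3L)]$. Also,

$$
\int_L^\infty g\le\int_0^\infty\min\{1,(2Ls)^{-2}\}\,ds=\frac1L.
$$

It follows that $LI\le Ce^{5L}\le Ce^{\Lambda/2}$.

Let $\alpha=(m/n)e^{-\Lambda/2}$, and give $Z$ the density

$$
f_Z=(1-\alpha)f_0+\alpha g/I.
$$

Here $f_0$ is a Fejér density with transform supported on $[-1/n,1/n]$. It is translated so far to the left that its mass on $[L,\infty)$ is at most $1/T$.

We have $1/T=\alpha e^{1-\Lambda/2}\le C\alpha/(LI)$. Therefore, on $E$,

$$
-\frac d{dx}\log\{\bar F_Z(x)+1/T\}\ge\frac{\alpha/(2I)}{C\alpha/(LI)}\ge cL. \tag{12}
$$

Take $k=\min(n,\lceil16\ell/\Lambda\rceil)$ and $h=\min\{1/k,1/(6L)\}$. Condition on the mixture component of each $Z_i$. If at most $k$ of them come from $g/I$, then $\sum_ib_i\le4k+1<2\pi/h$, and (11) applies.

Thus $v(h)$ is at most the probability that more than $k$ come from $g/I$. This is zero if $k=n$. Otherwise,

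$$
v(h)\le\Big(\frac{en\alpha}k\Big)^k\le\Big(\frac{e\Lambda e^{-\Lambda/2}}{16}\Big)^k\le e^{-\Lambda k/4}\le e^{-4\ell}\le\frac1{20q}.
$$

The interval $E$ has length at least $2h$, so it contains $[jh-h/2,jh+h/2]$ for some $j$. By (12) and the version of (10) for $\delta_T$,

$$
\delta_T(F_0,F_1)\ge cLh\ge c\min\Big\{1,\ \frac\Lambda n+\frac{\Lambda^2}\ell\Big\}.
$$

Lemma E.1 completes the proof. $\square$
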